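\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Var}{Var}

\title{The Complexity of Stationary Equilibrium under General Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the objectives for which stationary equilibria of turn-based stochastic games can be computed efficiently. Each player may have any preference over distributions of outcome streams that is weakly continuous and Lipschitz in total variation. We assume neither expected utility, nor discounting, nor smoothness. Every fixed profile of such preferences falls into exactly one of two cases. In the first, all players evaluate the future through one common discounted reward, in a way that we describe explicitly. Every game then has a pure stationary equilibrium, which is found by solving linearly many zero-sum games. In the second, some game has no pure approximate equilibrium, and computing a stationary $\ep$-equilibrium is \PPAD-hard for a constant $\ep$, even in games that become acyclic when two states are deleted. The hard case contains general-sum discounted games. It also contains common-reward and zero-sum games with unequal discount factors, and a single agent who uses mean--variance, CVaR or entropic risk. The easy case contains non-monotone objectives that lie beyond the reach of Shapley's contraction argument alone.
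\end{abstract}

\section{Introduction}

Much of reinforcement learning rests on the fact that a discounted Markov decision process has an optimal \emph{stationary} policy, which dynamic programming finds efficiently. Shapley \cite{Sha53} showed that the same contraction argument applies to zero-sum stochastic games. It does not extend to general-sum games. Turn-based games may have only mixed stationary equilibria \cite{ZGL05}. Daskalakis, Golowich and Zhang \cite{DGZ23} proved that approximating one is \PPAD-hard, with two players, a constant discount factor and a constant error (see also \cite{JMS23,HN25}).

These results concern a few points in a large space of objectives. Agents may agree on rewards and differ in patience. A single agent may care about the variance or the lower tail of her return, in which case her plans at different states can conflict and the natural solution is again an equilibrium \cite{Str55,BM14}. The known hardness proofs say nothing about such agents, since they assign unrelated rewards to different players. It is thus unclear whether the source of hardness is the number of agents, their conflict of interest, or something else. It is also unclear whether there are tractable objectives for which dynamic programming fails and another method succeeds.

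We answer both questions for turn-based games, with a dichotomy in the style of Schaefer's \cite{Sch78}: the players' preferences are fixed, and the game is the input. The closest earlier results are the hardness theorems just mentioned and Kozachinskiy's characterization \cite{Koz21} of the continuous payoffs whose expectation one agent can always maximize with a pure stationary policy. Appendix~\ref{sec:related} compares them with ours.

\paragraph{Overview of results.} Definition~\ref{def:shapley} describes an explicit class of preference profiles, which we say are \emph{of Shapley type}. We prove that it is exactly the tractable class (see Table~\ref{tab:summary}).
\begin{itemize}
\item For \emph{every} profile that is not of Shapley type, computing a stationary $\ep$-equilibrium is \PPAD-hard for some constant $\ep>0$ (Theorem~\ref{thm:hard}). The hardness of general-sum discounted games is one instance. In all cases, hardness persists in games that are two states away from being acyclic (Theorem~\ref{thm:robust}).
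\item For every profile of Shapley type, each game with $S$ states has a pure stationary equilibrium, obtained by solving at most $2S+1$ zero-sum games (Theorem~\ref{thm:easy}).
\end{itemize}
Consequently, unless \PPAD{} problems are solvable in polynomial time, \emph{stationary equilibria are tractable if and only if pure ones always exist}. A single game without a pure equilibrium implies hardness of approximation. The classification does not cover preferences that fail to be Lipschitz, or games restricted to deterministic transitions, and the algorithm is for turn-based games only.

\begin{table}[t]
\centering\small
\caption{Computing stationary $\ep$-equilibria of turn-based games for small constant $\ep$.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Objectives} & \textbf{Complexity} & \textbf{Source}\\
\midrule
Equal or opposite rewards, one discount factor & Polynomial & \cite{Sha53}\\
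Unrelated rewards, one discount factor & \PPAD-hard & \cite{DGZ23,JMS23}\\
\midrule
Equal or opposite rewards, two discount factors & \PPAD-hard & Corollary~\ref{cor:examples}\\
One agent: mean--variance, CVaR or entropic risk & \PPAD-hard & Corollary~\ref{cor:examples}\\
One agent: expected return \emph{close to} a target & \PPAD-hard & Corollary~\ref{cor:examples}\\
Many agents: one expected return \emph{far from} their targets & Polynomial & Theorem~\ref{thm:easy}\\
\midrule
Any profile of Shapley type & Polynomial & Theorem~\ref{thm:easy}\\
Any other profile & \PPAD-hard & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $\Delta(X)$ for the probability measures on $X$, $\ip f\nu$ for the integral of $f$ against a signed measure $\nu$, and $\|\nu\|$ for the total variation norm, which is the $\ell_1$ norm on a countable set. The point mass at $\omega$ is $\delta_\omega$.

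\section{Problem Formulation \& Preliminaries}

\subsection{Preferences}
Fix a finite set $\Sigma$ of \emph{outcomes}, for example reward vectors. Let $\Omega=\Sigma^{\mathbb N}$ be the set of \emph{streams}, with the product topology. We call elements of $\Delta(\Omega)$ \emph{laws}. For a law $\nu$, let $p(\nu)\in\Delta(\Sigma)$ be the distribution of the first outcome. For a finite word $w$, let $w\nu$ be the law of the concatenation $w\omega$, where $\omega\sim\nu$.

\begin{definition}
A \emph{preference} is a function $U:\Delta(\Omega)\to\R$ that is continuous in the weak topology and satisfies $|U(\nu)-U(\nu')|\le K\|\nu-\nu'\|$ for some constant $K$. A \emph{profile} is a tuple $(U_1,\dots,U_m)$ of preferences, $m\ge1$.
\end{definition}
The first condition says that distant outcomes matter little, and the second that rare events have bounded influence. A preference is \emph{myopic} if it depends only on $p(\nu)$. It is an \emph{expected utility} if $U(\nu)=\ip u\nu$ for a continuous $u:\Omega\to\R$.

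\subsection{Turn-based games and the equilibrium notion}
A \emph{game} has a set $\mathcal S$ of $S$ states. Each state $s$ has a \emph{controller} $i(s)\in\{1,\dots,m\}$ and a finite set of actions. Action $a$ at $s$ emits the outcome $c$ and leads to $s'$ with rational probability $P(c,s'\mid s,a)$. We write $p_{s,a}$ for the distribution of $c$. A \emph{stationary policy} $\pi$ gives a distribution $\pi(\cdot\mid s)$ over actions at each state. Let $\nu^\pi(s)$ be the law of the stream emitted from $s$ under $\pi$, and let $\nu^\pi(s,a)$ be this law when the first action is $a$.

\begin{definition}
The \emph{regret} of $\pi$ at a state $s$ with controller $i$ is
\[
\reg^\pi(s)=\max_a U_i(\nu^\pi(s,a))-\sum_a\pi(a\mid s)\,U_i(\nu^\pi(s,a)).
\]
We call $\pi$ an \emph{$\ep$-equilibrium} if $\reg^\pi(s)\le\ep$ for all $s$, and an \emph{equilibrium} if this holds with $\ep=0$.
\end{definition}

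The map $\pi\mapsto\nu^\pi(s,a)$ is weakly continuous, so an equilibrium exists by Kakutani's theorem. For players who maximize expected discounted rewards, this is the perfect Nash equilibrium in stage games of \cite{DGZ23}. Every $\ep$-perfect Nash or coarse correlated equilibrium in their sense is an $\ep$-equilibrium, so our lower bounds apply to those notions too. For other preferences, the definition follows two standard conventions. The controller takes future play as given, including her own \cite{Str55}. She also compares pure actions, so that mixing expresses indifference \cite{Cra90}.

The profile is never part of the input. Algorithms and reductions may contain finitely many rational constants that depend on the profile and on $\ep$. No computability assumption on the preferences is needed.

\subsection{Profiles of Shapley type}
Given $r:\Sigma\to\R$ and $\gamma:\Sigma\to(-1,1)$, put
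\[
v(\omega)=\sum_{t\ge1}\gamma(\omega_1)\cdots\gamma(\omega_{t-1})\,r(\omega_t),\qquad V(\nu)=\ip v\nu .
\]
We call $V$ a \emph{discounted value}. The discount factor may depend on the outcome.

\begin{definition}\label{def:shapley}
A profile is \emph{of Shapley type} if there is one discounted value $V$ for which (I) or (II) holds, with all the functions $\psi$ and $h$ below continuous.
\begin{enumerate}
\item[(I)] We have $\gamma\ge0$, and every player's preference has the form
\[
U_i(\nu)=\max\big\{\psi_i^+(V(\nu)),\ \psi_i^-(V(\nu)),\ h_i(p(\nu))\big\},
\]
where $\psi_i^+$ is nondecreasing and $\psi_i^-$ is nonincreasing.
\item[(II)] Every player's preference has both of the forms
\[
U_i(\nu)=\max\big\{\psi_i(V(\nu)),\ h_i(p(\nu))\big\}=\min\big\{\psi_i'(V(\nu)),\ h_i'(p(\nu))\big\},
\]
where $\psi_i$ and $\psi_i'$ are both nondecreasing or both nonincreasing.
\end{enumerate}
\end{definition}

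Case (I) is the main one. It allows maximizers of $V$, minimizers of $V$ and myopic players. It also allows players who want $V$ to be extreme, such as $U=|V-x_0|$, and players who take the better of $V$ and an immediate payoff. Case (II) is needed only because a discount factor may be negative.

\subsection{\PPAD{} and the \PC{} problem}
An instance of \PC{} is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that all gates are satisfied. The values $0$ and $1$ are called \emph{Boolean}. There are two kinds of gate.
\begin{itemize}
\item NAND has two inputs. Its output must be $0$ if both inputs are $1$, and $1$ if some input is $0$.
\item PURIFY has one input and two outputs. At least one output must be Boolean, and both must equal the input if the input is Boolean.
\end{itemize}

\begin{theorem}[\cite{DFHM24}]\label{thm:pc}
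\PC{} is \PPAD-complete.
\end{theorem}

The \emph{PCP-for-\PPAD{} hypothesis} \cite{BPR16} is equivalent to the statement that, for some constant $\delta>0$, satisfying all but a $\delta$-fraction of the gates is \PPAD-hard \cite[Theorem 2.2]{DFHM26}. A proof was recently announced \cite{Ope26}. We use the hypothesis only in the second part of Theorem~\ref{thm:robust}.

\section{\PPAD-Hardness for All Other Profiles}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every profile that is not of Shapley type there is a constant $\ep>0$ such that computing an $\ep$-equilibrium is \PPAD-hard, and such that some game has no pure $\ep$-equilibrium. Both statements hold for games in which each state has at most two actions and at most two players ever have a choice.
\end{theorem}

The \emph{transition graph} of a game has an edge from $s$ to $s'$ if some action at $s$ can lead to $s'$. We omit loops at absorbing states that have a single action. If this graph is acyclic, backward induction gives a pure equilibrium under every profile. The next theorem shows that a very small departure from acyclicity restores hardness.

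\begin{theorem}\label{thm:robust}
For every profile that is not of Shapley type there is a constant $\ep>0$ such that:
\begin{itemize}
\item Computing an $\ep$-equilibrium is \PPAD-hard even for games whose transition graph becomes acyclic when two given states are deleted.
\item Under the PCP-for-\PPAD{} hypothesis, it is \PPAD-hard, for unrestricted transition graphs, to compute a policy with average regret $\frac1S\sum_s\reg^\pi(s)\le\ep$.
\end{itemize}
\end{theorem}

For the following examples, fix a nonconstant reward $r:\Sigma\to\R$. For a constant $\gamma\in(0,1)$, let $R_\gamma(\omega)=\sum_t\gamma^{t-1}r(\omega_t)$ be the discounted return.

\begin{corollary}\label{cor:examples}
A profile of expected utilities is of Shapley type if and only if its non-myopic members are affine functions of one discounted value. None of the following profiles is of Shapley type, so Theorems~\ref{thm:hard} and~\ref{thm:robust} apply to each of them.
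\begin{enumerate}
\item Two players with objectives $\E R_{\gamma_1}$ and $\pm\E R_{\gamma_2}$, where $\gamma_1\ne\gamma_2$.
\item One player with objective $\E R_\gamma-\tau\Var R_\gamma$ or $-\tau^{-1}\log\E e^{-\tau R_\gamma}$, where $\tau\ne0$.
\item One player with objective $\mathrm{CVaR}_\alpha(R_\gamma)=\max_t\{t-\alpha^{-1}\E(t-R_\gamma)_+\}$, where $0<\alpha<1$.
\item One player with objective $-|\E R_\gamma-x_0|$, where $\min R_\gamma<x_0<\max R_\gamma$.
\end{enumerate}
\end{corollary}

\subsection{Proof overview for Theorems \ref{thm:hard} and \ref{thm:robust}}
We cannot design rewards for our gadgets, because the preferences are given. We must instead find a gadget inside an arbitrary profile. Suppose that a player is indifferent between two laws $L$ and $L'$. Offer her this choice, but let the action that leads to $L$ divert the play to another state with a small probability $\kappa$. To first order, the behavior at that state breaks her tie. Her own state emits nearly $L$ or nearly $L'$, whatever happens later, so errors do not accumulate. We call this arrangement a \emph{switch}. If switches can be chained so that a signal returns negated, we have an \emph{inverter}, and inverters implement \PC.

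The main step is to show that a profile with no inverter is of Shapley type. Lipschitz functions are differentiable at enough points for a mean value theorem to hold (Lemma~\ref{lem:mvt}). Linear algebra then shows that all gradients that depend on the future, for all players, are parallel to one function $v$, and that $v$ obeys a Bellman recursion (Lemma~\ref{lem:parallel}). Inverters built from ties between distant laws supply the remaining, global constraints. These constraints are one-sided, which is why non-monotone preferences survive in case (I).

For the first part of Theorem~\ref{thm:robust}, we pass a two-dimensional fixed point problem through two feedback wires. Each wire is expanded into an exponentially large coordinate by a circuit that outputs Gray code words with at most one undetermined bit.

\section{An Algorithm for Profiles of Shapley Type}\label{sec:easy}

Fix the discounted value $V$ of Definition~\ref{def:shapley}. For $x\in\R^{\mathcal S}$, let
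\[
Q_x(s,a)=\sum_{c,s'}P(c,s'\mid s,a)\,\big(r(c)+\gamma(c)x(s')\big).
\]
A \emph{zero-sum game} on $\mathcal S$ labels each state max or min and permits a nonempty subset of its actions. To \emph{solve} it is to find the vector $x$ such that each $x(s)$ is the maximum or minimum of $Q_x(s,a)$ over the permitted actions. This $x$ is the unique fixed point of a contraction with modulus $\max_c|\gamma(c)|$. A pure policy $\pi$ that attains these extrema is called \emph{greedy}. It satisfies $V(\nu^\pi(s,a))=Q_x(s,a)$ for all $s$ and $a$.

\subsection{The algorithm}
For a state $s$ with controller $i$, let $H(s)=\max_a h_i(p_{s,a})$, and let $a_s$ attain this maximum. In case (I), each state is in one of three ordered \emph{modes}, and each mode has a \emph{score}:
\begin{center}
\begin{tabular}{lll}
\toprule
Mode & Rule in the zero-sum game & Score at $x$\\
\midrule
1 & minimize over all actions & $\psi_i^-(\min_aQ_x(s,a))$\\
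2 & permit only $a_s$ & $H(s)$\\
3 & maximize over all actions & $\psi_i^+(\max_aQ_x(s,a))$\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[ht]
\caption{Equilibrium computation in case (I)}\label{alg:modes}
\begin{algorithmic}[1]
\State Put every state in mode 1, and let $x$ solve the resulting zero-sum game.
\While{some state $s$ has a mode with a strictly larger score than its current mode}
\State Move $s$ to a mode of largest score.
\State Let $x$ solve the new zero-sum game.
\EndWhile
\State \Return a greedy policy.
\end{algorithmic}
\end{algorithm}

In case (II), one zero-sum game suffices. At $s$, permit $a_s$ and every action $a$ with $h_i'(p_{s,a})\ge H(s)$. Label $s$ max if $\psi_i$ and $\psi_i'$ are nondecreasing, and min otherwise. Return a greedy policy.

\subsection{Guarantee for the algorithm}
\begin{theorem}\label{thm:easy}
For a profile of Shapley type, the algorithm above returns a pure equilibrium of any game after solving at most $2S+1$ zero-sum games. For every fixed $\ep>0$, a pure $\ep$-equilibrium can be computed in polynomial time. If $r$ and $\gamma$ are rational and the functions in Definition~\ref{def:shapley} can be evaluated exactly in polynomial time, then so can a pure equilibrium.
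\end{theorem}

Theorems~\ref{thm:hard} and~\ref{thm:easy} together give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
A profile is of Shapley type if and only if every game has a pure equilibrium under it. Computing an $\ep$-equilibrium takes polynomial time for every fixed $\ep>0$ when the profile is of Shapley type, and is \PPAD-hard for some fixed $\ep>0$ when it is not.
\end{corollary}

\section{Proofs for Section \ref{sec:hard}}

Section~\ref{sec:local} defines inverters. Section~\ref{sec:structure} shows that every profile not of Shapley type has one. Section~\ref{sec:gadgets} turns an inverter into a reduction, and Section~\ref{sec:feedback} reduces the feedback to two states. Section~\ref{sec:examples} treats the examples.

\subsection{Local utilities and inverters}\label{sec:local}
Fix an outcome $o$, and let $W$ be the countable set of streams that are eventually equal to $o$. We regard $\Delta(W)$ as a subset of $\ell_1(W)$. The $n$-th \emph{truncation} of a law replaces every outcome after the $n$-th by $o$. The truncations of $\nu$ lie in $\Delta(W)$, have first-outcome distribution $p(\nu)$, and converge weakly to $\nu$.

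\begin{definition}\label{def:site}
A law $L\in\Delta(W)$ is \emph{regular} for a preference $U$ if it gives positive mass to every stream in $W$ and there is a bounded $D:W\to\R$ with the following property. Whenever $L_n\in\Delta(W)$, $t_n\downarrow0$ and $(L_n-L)/t_n\to z$ in $\ell_1(W)$, we have
\[
\big(U(L_n)-U(L)\big)/t_n\to\ip Dz .
\]
The function $D$ is unique up to an additive constant. Following Machina \cite{Mac82}, we call it the \emph{local utility} at $L$. A regular law is a \emph{site} if $D$ is not a function of the first outcome alone.
\end{definition}

A regular law has full support on $W$. So if $z$ has finite support and total mass zero, then $L+tz$ is a law for all small $t$. We use this repeatedly. The next lemma adapts a standard argument on the differentiability of Lipschitz maps \cite{Aro76}.

\begin{lemma}\label{lem:mvt}
Let $\nu_0,\nu_1\in\Delta(W)$ satisfy $U(\nu_0)<U(\nu_1)$. Arbitrarily close in norm to the segment $[\nu_0,\nu_1]$ there is a regular law whose local utility satisfies $\ip D{\nu_1-\nu_0}>0$. If $p(\nu_0)=p(\nu_1)$, this law is a site.
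\end{lemma}
\begin{proof}
For nonnegative $Z\in\ell_1(W)$ with $\|Z\|\ge1/2$, put $F(Z)=U(Z/\|Z\|)$. This function is $4K$-Lipschitz. Enumerate $W$ and fix a small $\eta>0$. Let $\zeta\in\ell_1(W)$ have independent coordinates, the $k$-th being uniform on $(0,\eta2^{-k})$. Let $\tau$ be independent of $\zeta$ and uniform on $(0,1)$, and put $Z=\nu_0+\tau(\nu_1-\nu_0)+\zeta$.

Apply Rademacher's theorem to the first $n$ coordinates of $\zeta$, with everything else fixed. By Fubini's theorem, almost surely $F$ is differentiable at $Z$ along the first $n$ coordinates for every $n$. Fix such a $Z$, and let $D_0:W\to[-4K,4K]$ list the partial derivatives. Suppose that $z_n\to z$, $t_n\downarrow0$ and $Z+t_nz_n\ge0$. For any finitely supported $z'$, we have $Z+t_nz'\ge0$ for large $n$, and hence
\[
\limsup_n\left|\frac{F(Z+t_nz_n)-F(Z)}{t_n}-\ip{D_0}z\right|\le8K\|z-z'\| .
\]
The right side can be made arbitrarily small, so the left side is zero. Thus $L=Z/\|Z\|$ is regular, with local utility $\|Z\|D_0$. It lies within $2\eta$ of the segment.

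If $\eta$ is small, then $F(\nu_1+\zeta)>F(\nu_0+\zeta)$ for every $\zeta$. The Lipschitz function $\tau\mapsto F(Z)$ therefore has a positive derivative on a set of positive measure. Hence $\ip{D_0}{\nu_1-\nu_0}>0$ with positive probability. Finally, a function of the first outcome integrates to zero against $\nu_1-\nu_0$ when $p(\nu_0)=p(\nu_1)$.
\end{proof}

By the lemma and truncation, a player who has no site is myopic. A \emph{tie} of a site $L$ of player $i$ is a law $L'\in\Delta(W)$ with $U_i(L')=U_i(L)$.

\begin{lemma}\label{lem:ties}
Let $L$ be a site with local utility $D$, and let $f:W\to\R$ be bounded with $f\notin\Span(1,D)$. Then $L$ has a tie $L'$ with $\ip f{L-L'}>0$, and another with $\ip f{L-L'}<0$.
\end{lemma}
\begin{proof}
The functions $1,D,f$ are linearly independent, so they are independent on some three streams. Hence there are finitely supported $e$ and $z$ of total mass zero with
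\[
\ip De=1,\qquad \ip fe=0,\qquad \ip Dz=0,\qquad \ip fz=\pm1,
\]
where the sign is ours to choose. For small $t>0$, we have $U(L+t(z-e))<U(L)<U(L+t(z+e))$. So some $L'=L+t(z+\theta e)$ with $|\theta|<1$ is a tie, and $\ip f{L'-L}=t\ip fz$.
\end{proof}

\begin{definition}
A \emph{switch} is a tuple $\sigma=(i,L,L',w)$, where $L$ is a site of player $i$, $L'$ is a tie of $L$, and $w$ is a nonempty word. Its \emph{sensor} is the function $g_\sigma(\omega)=D(w\omega)$, where $D$ is the local utility at $L$. For a switch $\tilde\sigma$ with laws $\tilde L$ and $\tilde L'$, put
\[
\beta(\sigma,\tilde\sigma)=\ip{g_\sigma}{\tilde L-\tilde L'} .
\]
An \emph{inverter} is a switch with $\beta(\sigma,\sigma)<0$, or a pair of switches with $\beta(\sigma,\tilde\sigma)<0<\beta(\tilde\sigma,\sigma)$.
\end{definition}

\subsection{Profiles without inverters}\label{sec:structure}

\begin{proposition}\label{prop:structure}
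A profile that has no inverter is of Shapley type.
\end{proposition}

If no player has a site, all players are myopic, and (I) holds with small constants $\psi_i^\pm$. For the rest of this section we assume that there is a site and that there is no inverter.

\begin{lemma}\label{lem:parallel}
There is a bounded nonconstant $v:W\to\R$ with the following properties, where $V(\nu)=\ip v\nu$ for $\nu\in\Delta(W)$.
\begin{enumerate}
\item[(a)] At every site $L$ of every player, the local utility is a constant plus $\lambda_Lv$, with $\lambda_L\ne0$.
\item[(b)] There are $r,\gamma:\Sigma\to\R$, with $\gamma$ not identically zero, such that $v(c\omega)=r(c)+\gamma(c)v(\omega)$.
\item[(c)] If $L$ is a site of player $i$ and $\lambda_L(V(\nu)-V(L))>0$, then $U_i(\nu)>U_i(L)$.
\item[(d)] Suppose that $\gamma$ takes a negative value. If $L$ is a site of player $i$ and $\lambda_L(V(\nu)-V(L))<0$, then $U_i(\nu)<U_i(L)$.
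\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ be a site with local utility $D$. For every outcome $c$, the function $D(c\,\cdot)$ lies in $\Span(1,D)$. Otherwise Lemma~\ref{lem:ties} would give a switch with $\beta(\sigma,\sigma)<0$. Since $L$ is a site, one such function $g$ is nonconstant, and so $\Span(1,g)=\Span(1,D)$.

Let $\tilde L$ be another site, of any player, and define $\tilde D$ and $\tilde g$ likewise. Suppose that $\Span(1,D)\ne\Span(1,\tilde D)$. Then $g\notin\Span(1,\tilde D)$ and $\tilde g\notin\Span(1,D)$. By Lemma~\ref{lem:ties} there are ties with $\ip g{\tilde L-\tilde L'}<0<\ip{\tilde g}{L-L'}$, which form an inverter. So all these spans coincide. Taking $v$ to be the local utility at any one site gives (a) and (b).

For (c), choose $c$ with $\gamma(c)\ne0$. The sensor at $L$ for the word $cc$ is a constant plus $\lambda_L\gamma(c)^2v$. As there is no inverter, every tie $L'$ satisfies $\lambda_L(V(L)-V(L'))\ge0$. Hence $U_i-U_i(L)$ has no zero on the convex set $\{\nu\in\Delta(W):\lambda_L(V(\nu)-V(L))>0\}$, and so has constant sign there. The sign is positive, as we see at $L+tz$ for small $t>0$ and any finitely supported $z$ of mass zero with $\ip Dz>0$.

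For (d), use the one-letter word $c$ with $\gamma(c)<0$. Now every tie satisfies $\lambda_L(V(L)-V(L'))\le0$, and the same argument applies to the opposite half-space.
\end{proof}

Fix a player, write $U$ for her preference, and define
\[
h(q)=\min\{U(\nu):\nu\in\Delta(\Omega),\ p(\nu)=q\}.
\]
By truncation, the infimum over $\Delta(W)$ is the same. The function $h$ is Lipschitz, because a law with first-outcome distribution $q$ can be changed into one with first-outcome distribution $q'$ by a change of norm at most $\|q-q'\|$.

\begin{lemma}\label{lem:halfspace}
Let $\nu\in\Delta(W)$ satisfy $U(\nu)>h(p(\nu))$. There is a sign $d\in\{+1,-1\}$, equal to the sign of $\lambda_L$ at some site of this player, such that
\[
U(\nu')\ge U(\nu)\quad\text{for all $\nu'\in\Delta(W)$ with } d\,V(\nu')\ge d\,V(\nu).
\]
If $v$ extends continuously to $\Omega$, the same holds for all $\nu'\in\Delta(\Omega)$.
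\end{lemma}
\begin{proof}
Choose $\mu\in\Delta(W)$ with $p(\mu)=p(\nu)$ and $U(\mu)<U(\nu)$, and let $\nu_t=(1-t)\mu+t\nu$. Take any $\eta$ with $0<\eta<U(\nu)-U(\mu)$. Let $a<1$ be the last $t$ for which $U(\nu_t)\le U(\nu)-\eta$, and fix $b\in(a,1)$. Then $U(\nu_a)<U(\nu_b)$, and $U\ge U(\nu)-\eta$ on $[\nu_a,\nu_b]$.

Lemma~\ref{lem:mvt} gives sites $L$ arbitrarily close to $[\nu_a,\nu_b]$ with $\lambda_L(V(\nu)-V(\mu))>0$. Let $d$ be the sign of $V(\nu)-V(\mu)$. It is also the sign of $\lambda_L$, and it does not depend on $\eta$. Since $b<1$, a close enough $L$ has $d\,V(L)<d\,V(\nu)$ and $U(L)>U(\nu)-2\eta$. Now $d\,V(\nu')\ge d\,V(\nu)$ implies $U(\nu')>U(L)$, by Lemma~\ref{lem:parallel}(c). If $v$ is continuous and $\nu'\in\Delta(\Omega)$, we apply (c) to the truncations of $\nu'$ and obtain $U(\nu')\ge U(L)$. In both cases, let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:discount}
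We have $|\gamma(c)|<1$ for every outcome $c$.
\end{lemma}
\begin{proof}
Suppose that $|\gamma(c)|\ge1$. Since $v$ is bounded and nonconstant, the identity $v(c^n\omega)-v(c^n\omega')=\gamma(c)^n(v(\omega)-v(\omega'))$ forces $|\gamma(c)|=1$. Then $v(cc\,\omega)-v(\omega)$ is a constant, which is zero because $v$ is bounded. So $V(c^{2n}\nu)=V(\nu)$ for all $n$ and all $\nu\in\Delta(W)$.

Let $L$ be a site of a player with preference $U$. Moving a little mass between two streams with the same first outcome gives $\mu\in\Delta(W)$ with $p(\mu)=p(L)$ and $\ip D{\mu-L}<0$. Hence $U((1-\alpha)L+\alpha\mu)<U(L)$ for all small $\alpha>0$. In particular $U(L)>h(p(L))$, so $U>h\circ p$ on a norm ball $B\subset\Delta(W)$ around $L$. By Lemma~\ref{lem:halfspace}, two laws in $B$ with the same $V$ have the same $U$.

Fix $\alpha$ so small that, in addition, $(1-\alpha)L+\alpha\xi\in B$ for every $\xi\in\Delta(W)$. Then for all $n$,
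\[
U\big((1-\alpha)L+\alpha\,c^{2n}\mu\big)=U\big((1-\alpha)L+\alpha\mu\big)<U(L)=U\big((1-\alpha)L+\alpha\,c^{2n}L\big).
\]
The laws on the far left and the far right both converge weakly to $(1-\alpha)L+\alpha\,\delta_{ccc\cdots}$. This contradicts the weak continuity of $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
By Lemmas~\ref{lem:parallel}(b) and~\ref{lem:discount}, $V$ is the restriction to $\Delta(W)$ of the discounted value given by $r$ and $\gamma$. In particular, $v$ extends continuously to $\Omega$. Fix a player. For $x\in[\min v,\max v]$, define
\[
\psi^+(x)=\min\{U(\nu):V(\nu)\ge x\},\qquad \psi^-(x)=\min\{U(\nu):V(\nu)\le x\},
\]
where $\nu$ ranges over the compact set $\Delta(\Omega)$. The function $\psi^+$ is nondecreasing. It is left-continuous by compactness. It is right-continuous because a minimizing law can be mixed with a small mass at a stream that maximizes $v$. In the same way, $\psi^-$ is nonincreasing and continuous.

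By definition, $U(\nu)$ is at least each of $\psi^+(V(\nu))$, $\psi^-(V(\nu))$ and $h(p(\nu))$. By Lemma~\ref{lem:halfspace}, it equals one of them when $\nu\in\Delta(W)$. So the formula in (I) holds on $\Delta(W)$, and on $\Delta(\Omega)$ by weak continuity. This completes the proof when $\gamma\ge0$.

Suppose that $\gamma$ takes a negative value. We claim that $\lambda_L$ has the same sign at all sites of a given player. Otherwise, let $\lambda_L>0>\lambda_{\tilde L}$. Both sites have full support on $W$, so there are $\nu^+,\nu^-\in\Delta(W)$ with $V(\nu^+)$ above, and $V(\nu^-)$ below, both $V(L)$ and $V(\tilde L)$. Parts (c) and (d) of Lemma~\ref{lem:parallel} give
\[
U(L)<U(\nu^+)<U(\tilde L)\qquad\text{and}\qquad U(\tilde L)<U(\nu^-)<U(L),
\]
a contradiction. Let $d$ be the common sign. Only the corresponding one of $\psi^+$ and $\psi^-$ is needed in the formula for $U$, which gives the first form in (II). The preference $-U$ has the same sites, with sign $-d$, and part (d) for $U$ is part (c) for $-U$. So Lemma~\ref{lem:halfspace} and the argument above apply to $-U$. Negating the resulting formula gives the second form in (II). A player with no site is myopic and has both forms, with constant $\psi$ and $\psi'$.
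\end{proof}

\subsection{Implementing the gates with switches}\label{sec:gadgets}

An \emph{inverting network} is a finite set of nodes. Each node $u$ has two input nodes, which may coincide, and a threshold $\theta_u\in\{1/4,3/4\}$. Given values $x_u\in[0,1]$, let $y_u$ be the average value of the inputs of $u$. We say that $u$ is \emph{satisfied} if
\[
y_u\le\theta_u-0.1\ \Rightarrow\ x_u\ge0.9,\qquad\qquad y_u\ge\theta_u+0.1\ \Rightarrow\ x_u\le0.1 .
\]
Read values in $[0,0.1]$ as $0$, values in $[0.9,1]$ as $1$, and all others as $\bot$. Then a satisfied node with threshold $3/4$ is a NAND gate, and it is a NOT gate if its inputs coincide.

For a PURIFY gate with input $u$, take two nodes that read only $u$, with thresholds $1/4$ and $3/4$, and negate each of them. The first is Boolean unless $x_u\in(0.15,0.35)$, and the second unless $x_u\in(0.65,0.85)$. After the negation, both agree with $u$ when $u$ is Boolean. So every \PC{} instance becomes an inverting network with at most four nodes per gate.

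\begin{lemma}\label{lem:gadget}
If a profile has an inverter, there is $\ep_0>0$ with the following property. Given an inverting network, one can construct in polynomial time a game with one absorbing state and $O(1)$ further states for each node. Every policy $\pi$ defines values $x$ such that a node is satisfied whenever $\reg^\pi\le\ep_0$ at all of its states.
\end{lemma}
\begin{proof}
\emph{Decision states.} A decision state has a switch $\sigma=(i,L,L',w)$, a threshold $\theta$, and two input states. The input states are decision states that share a switch $\tilde\sigma$, with laws $\tilde L$ and $\tilde L'$. Write $X_y=y\tilde L+(1-y)\tilde L'$. Let $D$ be the local utility at $L$. Fix a finitely supported $e$ of mass zero with $\ip De=1$, and put $t_\theta=\ip D{L-wX_\theta}$. Let $\kappa>0$ be a small rational number, chosen below. The state is controlled by player $i$ and has two actions.
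\begin{itemize}
\item Action $0$ emits a stream drawn from $L'$.
\item Action $1$, with probability $\kappa$, emits the word $w$ and moves to a uniformly random input state. With the remaining probability it emits a stream according to the measure $(1-\kappa)L+\kappa t_\theta e$. This measure has mass $1-\kappa$ and is nonnegative for small $\kappa$.
\end{itemize}
To make the game finite, replace each of the two fixed measures by a finitely supported rational measure of the same mass, within $\kappa^2$ in norm. Words and streams are emitted one outcome at a time, along paths of single-action states. The path for a stream ends in the absorbing state, which emits $o$ forever. The play is absorbed almost surely, so all laws that arise lie in $\Delta(W)$.

\emph{Incentives.} Fix any policy $\pi$. At every decision state, action $0$ gives a law within $\kappa^2$ of that state's $L'$, and action $1$ gives a law within $O(\kappa)$ of its $L$. Now consider one decision state $s$, and let $y$ be the average probability of action $1$ at its input states. The average of the laws at the input states is within $O(\kappa)$ of $X_y$. Therefore
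\[
\big\|\nu^\pi(s,1)-L-\kappa\,(wX_y-L+t_\theta e)\big\|=O(\kappa^2).
\]
The implied constants depend only on the switches and thresholds. Moreover,
\[
\ip D{wX_y-L+t_\theta e}=\ip{g_\sigma}{X_y-X_\theta}=\beta(\sigma,\tilde\sigma)\,(y-\theta).
\]
Since $L$ is regular and $U_i(L')=U_i(L)$, we obtain
\begin{equation}\label{eq:gap}
U_i(\nu^\pi(s,1))-U_i(\nu^\pi(s,0))=\kappa\,\beta(\sigma,\tilde\sigma)\,(y-\theta)+o(\kappa).
\end{equation}
The error term is uniform over games, policies and states. Indeed, along any sequence of counterexamples with $\kappa\to0$, we could pass to a subsequence on which $y$ converges, contradicting Definition~\ref{def:site}.

\emph{The game.} Suppose first that the inverter is a single switch $\sigma$. Give each node $u$ one decision state, with switch $\sigma$ and threshold $\theta_u$, and call it the \emph{output state} of $u$. Its inputs are the output states of the inputs of $u$.

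Suppose next that the inverter is a pair with $\beta(\sigma,\tilde\sigma)<0<\beta(\tilde\sigma,\sigma)$. Give each node $u$ two decision states. The first has switch $\sigma$ and threshold $\theta_u$, and reads the output states of the inputs of $u$. The second is the output state of $u$. It has switch $\tilde\sigma$ and threshold $1/2$, and both of its inputs are the first state.

In either case, let $x_u$ be the probability of action $1$ at the output state of $u$. Let $b>0$ be the least absolute value of the one or two numbers $\beta$ in use. Fix $\kappa$ so that the error in \eqref{eq:gap} is at most $\kappa b/20$, and set $\ep_0=\kappa b/200$. If $|y-\theta|\ge0.1$ at a decision state, then \eqref{eq:gap} has the sign of its main term and has magnitude at least $\kappa b/20$. Regret at most $\ep_0$ then forces the worse action to have probability at most $0.1$. So a state with $\beta<0$ obeys the constraint of its node, and a state with $\beta>0$ copies a Boolean input. This proves the lemma.
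\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Proposition~\ref{prop:structure}, the profile has an inverter. Lemma~\ref{lem:gadget} and Theorem~\ref{thm:pc} show that computing an $\ep_0$-equilibrium is \PPAD-hard. The games have at most two actions per state, and only the one or two players of the inverter have a choice. Finally, apply Lemma~\ref{lem:gadget} to the network with a single node that reads itself. Neither $x=0$ nor $x=1$ satisfies that node, so the resulting game has no pure $\ep_0$-equilibrium.
\end{proof}

\subsection{Two feedback states}\label{sec:feedback}

We reduce from the following problem, which is \PPAD-complete \cite{CD09}. A Boolean circuit colors the grid $\{0,\dots,N-1\}^2$, where $N$ is a power of two, with the colors $0,1,2$. Points whose second coordinate is $0$ have color $2$. The other points whose first coordinate is $0$ have color $1$. The remaining boundary points have color $0$. The task is to find a unit square whose corners carry all three colors.

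\begin{lemma}\label{lem:feedback}
\PC{} is \PPAD-hard on instances with two given nodes $q_1,q_2$ that meet every directed cycle. Here the two inputs of a NAND gate may coincide.
\end{lemma}
\begin{proof}
\emph{Two Boolean functions.} Let $M=4N=2^n$, and give $x\in\{0,\dots,M-1\}^2$ the color of $(\lfloor x_1/4\rfloor,\lfloor x_2/4\rfloor)$. For $j=1,2$, let $f_j(x)=1$ if $x_j=0$ or if color $j$ occurs within $\ell_\infty$ distance $1$ of $x$. Otherwise let $f_j(x)=0$. The boundary conditions give $f_j(x)=0$ whenever $x_j=M-1$.

A \emph{box} is a product $X_1\times X_2$, where each $X_j$ consists of one integer or two consecutive integers. Suppose that $f_1$ and $f_2$ are both nonconstant on a box. Each $f_j$ vanishes somewhere in the box, so all points of the box have color $0$. In particular, none of them has a zero coordinate. Each $f_j$ also equals $1$ somewhere in the box, so colors $1$ and $2$ both occur within distance $2$ of any of its points. A $5\times5$ window comes from a single unit square of the original grid, and this square is a solution. It therefore suffices to find such a box.

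\emph{Basic circuits.} NAND gates give NOT, AND and OR gates whose output is correct whenever their Boolean inputs determine it. A tree of PURIFY gates gives any number of \emph{copies} of a node. At most one copy is $\bot$, and all copies equal the node if it is Boolean. If $a$ and $a'$ are two copies of any node, then $(a\wedge\neg a)\wedge(a'\wedge\neg a')$ is the constant $0$. We compute the majority of $2k+1$ nodes as the OR of the ANDs of all $(k+1)$-subsets. Its output is correct whenever $k+1$ inputs have the same Boolean value.

\emph{Gray code.} The reflected Gray code of length $n$ lists the words $0w$, with $w$ running through the code of length $n-1$, followed by the words $1w$ in the reverse order. It starts at $0^n$ and ends at $e_n=10^{n-1}$. Let $e_0$ be the empty word. Call a word over $\{0,1,\bot\}$ \emph{valid} if it is Boolean, or if it has a single $\bot$ whose two resolutions are consecutive in the code. If $w$ is valid, so are $0w$ and $1w$. The word $\bot e_{n-1}$ is also valid.

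We construct an acyclic circuit $C_n$ of size $O(n^2)$ that always outputs a valid word and leaves Boolean words unchanged. The circuit $C_0$ is empty. On input $(b,w)$, where $b$ is the first symbol, $C_n$ makes three copies $b_1,b_2,b_3$ of $b$. Let $b'$ be their majority, and put
\[
\varphi=\bigvee_{k\ne l}(b_k\wedge\neg b_l),\qquad \tilde w=(w_1\vee\varphi,\ w_2\wedge\neg\varphi,\ \dots,\ w_{n-1}\wedge\neg\varphi).
\]
The output is $(b',C_{n-1}(\tilde w))$. If the input is Boolean, then $b'=b$, $\varphi=0$ and $\tilde w=w$, so by induction the input is unchanged. For any input, if $b'$ is Boolean then the output is valid by induction. If $b'=\bot$, then two Boolean copies of $b$ disagree. In that case $\varphi=1$ and $\tilde w=e_{n-1}$, and the output is the valid word $\bot e_{n-1}$.

\emph{The instance.} For $j=1,2$, apply $C_n$ to $(q_j,0,\dots,0)$. The output encodes a set $X_j$ of one integer or two consecutive integers. We have $X_j=\{0\}$ if $q_j=0$, and $X_j=\{M-1\}$ if $q_j=1$. Make five copies of each of the $2n$ output symbols, and group the $k$-th copies together for $k=1,\dots,5$. At most two of the symbols are $\bot$, so at least three groups are Boolean encodings of points of $X_1\times X_2$. Apply Boolean circuits that decode the Gray code and evaluate $f_j$ to each group. Let $q_j$ be the output node of the majority of the five results. Every cycle passes through $q_1$ or $q_2$.

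Consider any solution, and suppose that $f_j$ is constant on $X_1\times X_2$. Then $q_j$ equals this constant. If $q_j=1$, then $X_j=\{M-1\}$, where $f_j=0$. If $q_j=0$, then $X_j=\{0\}$, where $f_j=1$. Both cases are contradictory, so $X_1\times X_2$ is the required box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For the first part, apply Lemma~\ref{lem:gadget} to the networks obtained from Lemma~\ref{lem:feedback}. Every cycle of the transition graph follows a cycle of the circuit backwards. It therefore contains the output state of $q_1$ or of $q_2$.

For the second part, apply Lemma~\ref{lem:gadget} to a \PC{} instance with $G$ gates. The game has $S\le CG$ states for a constant $C$, and each state other than the absorbing one belongs to a single gate. If the average regret is at most $\ep$, then at most $CG\ep/\ep_0$ states have regret above $\ep_0$. At most that many gates fail. It suffices to take $\ep\le\min\{\ep_0,\delta\ep_0/C\}$, where $\delta$ is the constant in the hypothesis.
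\end{proof}

\subsection{Proof of Corollary \ref{cor:examples}}\label{sec:examples}
A profile of Shapley type has no inverter. Indeed, an inverter yields a game with no pure equilibrium, as in the proof of Theorem~\ref{thm:hard}, and Theorem~\ref{thm:easy} rules this out. So Lemmas~\ref{lem:parallel} and~\ref{lem:discount} apply to every profile of Shapley type that has a site.

For a non-myopic expected utility $\ip u\nu$, every law with full support on $W$ is a site with local utility $u$. In a profile of Shapley type, $u$ is therefore affine in $v$ on $W$, and on $\Omega$ by continuity. Conversely, affine functions of $V$ and myopic preferences both have the forms in (II), with the unused terms set to suitable constants. This proves the first assertion.

For the examples, write $R=R_\gamma$, and note that $R$ takes infinitely many values on each set $cW$.
\begin{enumerate}
\item Changing the first outcome changes $R_{\gamma_1}$ and $R_{\gamma_2}$ by the same amount. Changing the second outcome changes them in the ratio $\gamma_1:\gamma_2$. So they are not affinely related.
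\item For both objectives, every law $L$ with full support on $W$ is a site. For mean--variance, the local utility is $(1+2\tau\E_LR)R-\tau R^2$. Two sites with different means violate Lemma~\ref{lem:parallel}(a). For the entropic objective, the local utility is a multiple of $e^{-\tau R}$. Prefixing an outcome turns it into a multiple of $e^{-\tau\gamma R}$, which violates Lemma~\ref{lem:parallel}(b).
\item Let $t$ be a value of $R$ on $W$ with $\min R<t<\max R$. Choose $L$ with full support on $W$ and $\Pr_L(R<t)<\alpha<\Pr_L(R\le t)$. In a norm ball around $L$, the maximum defining CVaR is attained at $t$, so the local utility is $-(t-R)_+/\alpha$. It is nonconstant on $cW$ for an outcome $c$ of least reward, so $L$ is a site. If $t<t'$ are two such values, then $(t-R)_+$ is constant on $\{R\ge t\}$ and $(t'-R)_+$ is not. This violates Lemma~\ref{lem:parallel}(a).
\item For small $\eta>0$, choose $L,L'$ with full support on $W$ and with means $x_0-\eta$ and $x_0+\eta$. Then $L$ is a site with local utility $R$, and $L'$ is a tie. With any one-letter word, this switch has $\beta(\sigma,\sigma)=-2\gamma\eta<0$.\qed
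\end{enumerate}

\section{Proofs for Section \ref{sec:easy}}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
\emph{Case (I).} We show that Algorithm~\ref{alg:modes} maintains the following invariant: at every state, the current mode scores at least as much as every lower mode. This holds at the start. Given the invariant, each step moves a state to a higher mode, and the invariant holds for the current $x$ just after the move.

A move to a higher mode can only increase the operator whose fixed point is $x$. This operator is monotone, because $\gamma\ge0$. So the new solution is at least the old one in every coordinate, and the same holds for $Q_x$. The score of mode 1 can then only fall, that of mode 2 is constant, and that of mode 3 can only rise. Hence the invariant is preserved. Each state moves at most twice, so at most $2S+1$ zero-sum games are solved.

Let $\pi$ be the output, and let $s$ be a state with controller $i$. Recall that $V(\nu^\pi(s,a))=Q_x(s,a)$. By the formula in (I), no action at $s$ has utility above the largest of the three scores. The action chosen by $\pi$ has utility at least the score of the current mode, which at termination is the largest. So $\pi$ is an equilibrium.

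\emph{Case (II).} Let $\pi$ be the output and fix a state $s$. We drop the index of its controller and write $U_a$, $V_a$ and $p_a$ for $U(\nu^\pi(s,a))$, $V(\nu^\pi(s,a))$ and $p_{s,a}$. Let $a^*$ be the chosen action. Since $h'(p_{a_s})\ge U_{a_s}\ge H(s)$, every permitted action $a$ has $h'(p_a)\ge H(s)$. Since $a^*$ is greedy, $\psi'(V_{a^*})\ge\psi'(V_{a_s})\ge U_{a_s}\ge H(s)$. The second form in (II) now gives $U_{a^*}\ge H(s)$. For a permitted action $b$, the first form gives
\[
U_b=\max\{\psi(V_b),h(p_b)\}\le\max\{\psi(V_{a^*}),H(s)\}\le U_{a^*}.
\]
For any other action $b$, we have $U_b\le h'(p_b)<H(s)\le U_{a^*}$. So $\pi$ is an equilibrium.

\emph{Running time.} Suppose that $r$ and $\gamma$ are fixed and rational. The solution of a zero-sum game satisfies a nonsingular linear system of polynomial bit size, given by a greedy policy. Polynomially many steps of value iteration, followed by rounding, therefore compute it exactly. This proves the claim about exact equilibria.

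For a general profile and a fixed $\ep$, let $\eta=\ep/4$. Extend each function $\psi$ to $\R$ by constants, and approximate it by a monotone piecewise linear function with rational data. Replace $r$ and $\gamma$ by nearby rationals, keeping $|\gamma|<1$ and, in case (I), $\gamma\ge0$. Replace each $h$ by a rational function that is constant on the cells of a fine grid. By uniform continuity, this can be done so that every term in Definition~\ref{def:shapley} changes by at most $\eta$, uniformly over laws. Run the algorithm on these data.

In case (I), the output is an exact equilibrium for objectives within $\eta$ of the true ones, so its regret is at most $2\eta$. In case (II), let $H(s)$ be computed from the approximate data. The inequalities above become $U_{a^*}\ge H(s)-3\eta$ and $U_b\le\max\{U_{a^*}+2\eta,\,H(s)+\eta\}$ for all $b$. So the regret is at most $4\eta=\ep$.
\end{proof}

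\appendix
\section{Related Work}\label{sec:related}

\paragraph{Complexity of stationary equilibria.} Hardness for turn-based games was proved in \cite{DGZ23} for two players and in \cite{JMS23} for many players. Hansen and Nie \cite{HN25} gave a simpler reduction from \PC, in which each gate chooses between visiting its inputs and taking a fixed payoff. Our decision states have the same shape. Damping the influence of distant gates with a small continuation probability corresponds to the small effective discount factor in \cite{DGZ23}. Farina, Kontogiannis, Panageas and Pollatos \cite{FKPP26} extended hardness to simultaneous-move games with a single controller. All of these works assume expected rewards and a common discount factor, and they choose the rewards freely. \textsf{NP}-hardness is known for related \emph{optimization} problems, including mean--variance control \cite{MT11} and the choice of a welfare-maximizing stationary policy under unequal discount factors \cite{BPS26}. Those results do not address the problem of finding any one equilibrium, which always has a solution.

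\paragraph{Objectives that admit dynamic programming.} Gimbert and Zielonka \cite{GZ05} characterized the objectives for which deterministic zero-sum games have pure stationary optimal strategies. Kozachinskiy \cite{Koz21} showed that if every Markov decision process has a pure stationary policy maximizing the expectation of a continuous payoff, then that payoff is a discounted sum with outcome-dependent discounting. This is the closest precedent for Proposition~\ref{prop:structure}. Expected utility and discounting have also been derived from axioms of dynamic consistency \cite{KS91,BMAD23}, and Marthe, Garivier and Vernade \cite{MGV23} identified the statistics of the undiscounted finite-horizon return that dynamic programming can optimize. Our classification allows several players and nonlinear preferences, and it concerns equilibria. It yields a larger tractable class, which includes dynamically inconsistent preferences such as $|V-x_0|$, and it proves hardness for every profile outside that class.

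\paragraph{Circuits with little feedback.} Mehta \cite{Meh14} proved hardness for piecewise linear circuits with two feedback variables, where exponential precision is available. Lemma~\ref{lem:feedback} achieves two feedback wires at constant precision. Its use of several copies and a majority vote descends from the averaging argument of \cite{DGP09}, in the form given in \cite{DFHM24}. The use of Gray codes to confine uncertainty to one bit comes from work on metastability-containing circuits \cite{FFL18}.

\end{document}
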